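# The solution set of a system of nonlinear equations with a discontinuous Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract** Behling and Iusem proved that, near a calm solution of a continuously differentiable system $H(x)=0$, the Jacobian has constant rank on the solution set and this set is a manifold. Both conclusions can fail if $H$ is merely differentiable. We show that continuity of the Jacobian can be dropped if calmness is replaced by the slope condition $\sigma\|H\|\le\|J_HH\|$, which is equivalent to calmness in the $C^1$ case. For every differentiable $H:\mathbb R^n\to\mathbb R^m$ satisfying this condition, the rank $r$ is locally constant on the solution set. If $n-r\ne3,4$, this set is locally a topological manifold of dimension $n-r$. In the two remaining dimensions we obtain a homology manifold whose product with a plane is a topological manifold. The proof rests on a deformation result for differentiable functions with discontinuous gradient. That result also yields continuous local right inverses for differentiable maps with uniformly surjective derivative, and Palais–Smale sequences at mountain pass levels of differentiable functions on $\mathbb R^n$. Finally, we characterize the solution sets of differentiable systems that are only assumed to be calm.

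**Keywords** Calmness · error bound · nonlinear equations · implicit function theorem · deformation lemma · topological manifold

**Mathematics Subject Classification** 65H10 · 90C30 · 26B10 · 57P05 · 58E05

## 1 Introduction

We study the system

$$H(x)=0, \tag{1}$$

where $H:\mathbb R^n\to\mathbb R^m$ is Fréchet differentiable at every point. Its derivative need not be continuous, or even locally bounded. We write $X^*$ for the solution set and $J_H(x)$ for the matrix whose columns are the gradients of the components of $H$. Norms are Euclidean, $\mathcal B(x,\delta)$ is a closed ball, and $\operatorname{dist}[x,A]$ is the distance from $x$ to $A$.

**Definition 1** Let $x^*\in X^*$. Problem (1) is *calm* at $x^*$ if, for some $\omega>0$, the bound $\omega\operatorname{dist}[x,X^*]\le\|H(x)\|$ holds near $x^*$. It satisfies the *slope condition* at $x^*$ if, for some $\sigma>0$ and all $x$ near $x^*$,

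$$\sigma\|H(x)\|\le\|J_H(x)H(x)\|. \tag{2}$$

Calmness is the usual substitute for nonsingularity in the analysis of Newton-type methods at nonisolated solutions [14,24]. The slope condition implies calmness. For continuously differentiable $H$ the converse holds too, by a result of Fischer ([14], Corollary 2; see also [2], Lemma 1).

Behling and Iusem [2] found that calmness is rigid. For $H$ of class $C^1$, it forces the rank of $J_H$ to be locally constant on $X^*$, and it forces $X^*$ to be locally a manifold. Counterparts for minimizers are due to Feehan [13] and to Rebjock and Boumal [22]; see [3] for a global version and [25] for an algorithm that exploits this structure. All these works assume that the relevant derivative is continuous. An example of Izmailov ([2], Example 4) suggests that they have to. It is a calm differentiable system whose isolated solutions accumulate at a solution of lower rank.

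We show that constant rank depends on continuity only through the passage from calmness to (2). If a differentiable system satisfies the slope condition at $x^*$, then $J_H$ has constant rank $r$ on $X^*$ near $x^*$. Moreover, $X^*$ is locally a topological manifold of dimension $n-r$, provided that $n-r\ne3,4$. In dimensions 3 and 4 we prove less: $X^*$ is locally a homology manifold, and it becomes a topological manifold after multiplication by $\mathbb R^2$ or $\mathbb R$, respectively.

As far as we know, this is new even when the derivative is uniformly surjective. For $m=n$, a differentiable map with everywhere invertible derivative is a local homeomorphism, by theorems of Černavskii [5] and Saint Raymond [23]. For $n=2$ and $m=1$, Elekes [12] described the level sets of differentiable functions with nonvanishing gradient and showed that they can branch. The implicit function theorems in [7,16] assume that a fixed partial Jacobian, or its generalized version, is nonsingular. That assumption is not available here, since $X^*$ need not be a graph in any linear coordinates (Example 3).

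The proof has two parts. First we show that a differentiable function whose gradient is bounded away from zero can be decreased by continuous maps. The classical deformation lemma [1] uses continuity of the gradient. Its nonsmooth versions [6,9] assume lower bounds on quantities that can be smaller than the norm of the gradient. We argue instead by induction on the dimension of the set being moved, and obtain a retraction onto $X^*$ that is controlled by the residual. In the second part we combine this retraction with Baire's theorem and the manifold recognition theorem of Edwards and Quinn.

Section 2 contains the main theorem and its proof. Section 3 gives examples, consequences, and a description of what calmness alone implies. Section 4 concerns iterative methods.

## 2 The main result

Let $\mathcal H_*$ denote singular homology, with integer coefficients unless others are shown. A *homology $k$-manifold* is a retract $X$ of an open subset of a Euclidean space such that

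$$\mathcal H_*(X,X\setminus\{x\})\cong\mathcal H_*(\mathbb R^k,\mathbb R^k\setminus\{0\})\quad\text{for all }x\in X.$$

It has the *disjoint disks property* if any two continuous maps from the closed two-dimensional disk $\mathbb D$ into $X$ can be uniformly approximated by continuous maps with disjoint images. Manifolds have no boundary. We quote the following facts.

**Lemma 1** *Let $X$ be a connected homology $k$-manifold. Then $X$ is a topological $k$-manifold in each of the following cases:*

*(a) $k\le2$;*

*(b) $k\ge5$, $X$ has the disjoint disks property, and some nonempty open subset of $X$ is a topological manifold.*

Part (a) is classical ([4], Theorem V.16.32). In (b), the open manifold subset makes Quinn's local obstruction vanish, so $X$ has a resolution [20,21]. The conclusion is then the theorem of Edwards [11]; see also [8].

We say that a set $X$ has *property* $(\mathrm M_k)$ if:

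- $X$ is a homology $k$-manifold;
- $X$ is a topological manifold when $k\ne3,4$;
- $X\times\mathbb R^{5-k}$ is a topological manifold when $k\in\{3,4\}$.

We begin with the deformation result. The continuation in a parameter used in its proof resembles the noncharacteristic deformation lemma in [17], and the extension over skeleta is as in Michael's selection theory [19].

**Proposition 1** *Let $f$ be differentiable on an open set $U\subset\mathbb R^n$, with $\|\nabla f\|\ge\sigma>0$ on $U$. Let $P$ be a finite simplicial complex in a Euclidean space and $\gamma:P\to U$ a continuous map. Let $h>0$ satisfy $\mathcal B(\gamma(p),h)\subset U$ for all $p\in P$. Then, for every $\alpha\in(0,\sigma)$, there is a continuous map $\xi:P\to U$ such that*

$$\|\xi(p)-\gamma(p)\|\le h,\qquad f(\xi(p))\le f(\gamma(p))-\alpha h\qquad(p\in P).$$

*Proof* We use induction on $q=\dim P$, starting with the empty complex, $q=-1$.

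In any dimension where the statement holds, it also gives, for each $\eta>0$, a homotopy $\gamma_s$, $0\le s\le h$, with

$$\|\gamma_s(p)-\gamma(p)\|\le s,\qquad f(\gamma_s(p))\le f(\gamma(p))-\alpha s+\eta. \tag{3}$$

Indeed, apply the statement $N$ times with step $h/N$ and interpolate linearly. For large $N$, (3) follows from the uniform continuity of $f$ on the compact set $\bigcup_p\mathcal B(\gamma(p),h)$.

*Step 1: a continuation problem.* Let $q\ge0$ and assume the statement in dimensions below $q$. Fix $\beta\in(\alpha,\sigma)$ and put

$$t_0=-\frac{(\beta-\alpha)h}{2},\qquad h_0=\frac{(\alpha+\beta)h}{2\beta}<h.$$

For $t\in[t_0,\alpha h]$, define on $P\times U$

$$\psi_t(p,y)=f(y)-f(\gamma(p))+\min\{\alpha h,\ t+\beta\|y-\gamma(p)\|\}.$$

Then $|\psi_t-\psi_{t'}|\le|t-t'|$, and $\psi_t(p,y)$ does not depend on $t$ when $\|y-\gamma(p)\|\ge h_0$.

Let $\mathcal T$ be the set of those $t\in[t_0,\alpha h]$ for which some continuous $\xi$ satisfies

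$$\|\xi(p)-\gamma(p)\|<h\quad\text{and}\quad\psi_t(p,\xi(p))<0\qquad(p\in P).$$

The choice $\xi=\gamma$ shows that $t_0\in\mathcal T$, and $\mathcal T$ is relatively open because $P$ is compact. The proposition follows if $\alpha h\in\mathcal T$, so it suffices to prove that $\mathcal T$ is closed.

Fix $t$ in the closure of $\mathcal T$ and write $\psi=\psi_t$. Call a continuous map $\zeta$ from a subset of $P$ into $U$ *negative* if $\psi(p,\zeta(p))<0$ throughout its domain. Give $P\times\mathbb R^n$ the maximum of the two metrics, and consider the compact set

$$Z=\{(p,x):\ \|x-\gamma(p)\|\le h_0,\ \psi(p,x)=0\}.$$

*Step 2: local extension.* We claim that for every $\varepsilon>0$ there is $\delta(\varepsilon)>0$ with the following property. If $(p,x)\in Z$ and $\Delta\subset P\cap\mathcal B(p,\delta(\varepsilon))$ is a simplex, then each negative map $\zeta:\partial\Delta\to\mathcal B(x,\delta(\varepsilon))$ extends to a negative map $\Delta\to\mathcal B(x,\varepsilon)$.

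By a finite covering of $Z$, it is enough to find such a $\delta$ for one fixed $(p,x)\in Z$. Put

$$L=\|\nabla f(x)\|,\qquad e=\frac{\nabla f(x)}{L},\qquad\kappa=\frac{\sigma-\beta}{2},\qquad M=\frac{2L}{\kappa},$$

so that $L\ge\beta+2\kappa$. Choose $r>0$ so small that $\mathcal B(x,(M+2)r)\subset U\cap\mathcal B(x,\varepsilon)$ and

$$|f(y)-f(x)-Le^\top(y-x)|\le\kappa r/4\quad\text{on }\mathcal B(x,(M+2)r).$$

For every $p'\in P$, the function $\psi(p',\cdot)-f$ is $\beta$-Lipschitz. Hence, for $y\in\mathcal B(x,2r)$ and $0\le s\le Mr$,

$$\psi(p',y-se)\le\psi(p',y)-2\kappa s+\kappa r/2. \tag{4}$$

For such $y$ we also have $\psi(p,y)\le2(L+\beta)r+\kappa r/4\le4Lr-\kappa r$. By (4) with $s=Mr$, the function $\psi(p,\cdot)$ is negative on $\mathcal B(y^0,2r)$, where $y^0=x-Mre$. Choose $\delta\in(0,r]$ such that $\psi(p',\cdot)$ is negative on this ball whenever $\|p'-p\|\le\delta$.

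Let $\Delta$ and $\zeta$ be as in the claim. If $\Delta$ is a point, send it to $y^0$. Otherwise we deform $\zeta$ to the constant $y^0$ through negative maps, in three stages.

1. Since $\dim\partial\Delta<q$, we can apply (3) to $\zeta$, with length $r$, rate $\beta+\kappa<\sigma$ and $0<\eta<-\max_{p'}\psi(p',\zeta(p'))$. This gives maps $\zeta_s:\partial\Delta\to\mathcal B(x,2r)$, $0\le s\le r$, with $\psi(p',\zeta_s(p'))<-\kappa s$.
2. Continue with $\zeta_r-se$ for $0\le s\le Mr$. These maps are negative by (4), and the last one takes values in $\mathcal B(y^0,2r)$.
3. Contract linearly to $y^0$ inside that ball.

Write the whole homotopy as $\hat\zeta_s$, $0\le s\le1$, and let $b$ be the barycenter of $\Delta$. For $p'\in\partial\Delta$ and $0\le u\le1$, send the point $(1-u)p'+ub$ to $\hat\zeta_{\min\{1,u/u_0\}}(p')$, where $0<u_0<1$. This extends $\zeta$ continuously, with values in $\mathcal B(x,\varepsilon)$. The extension is negative for $u\ge u_0$ by the choice of $\delta$. It is negative for $u\le u_0$ by uniform continuity, if $u_0$ is small enough. The claim is proved.

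*Step 3: global extension.* Choose $\varepsilon_q>0$ such that $\|y-\gamma(p)\|<h$ for every $(p,y)$ within $\varepsilon_q$ of $Z$. Then choose positive numbers $\varepsilon_{q-1},\dots,\varepsilon_{-1}$ with

$$3\varepsilon_{i-1}\le\delta(\varepsilon_i/2),\qquad4\varepsilon_{i-1}\le\varepsilon_i.$$

Take $t'\in\mathcal T$ and a corresponding map $\xi$. If $\psi(p,\xi(p))\ge0$, then $\|\xi(p)-\gamma(p)\|\le h_0$ and $\psi(p,\xi(p))\le|t-t'|$. By compactness, we can take $t'$ so close to $t$ that all such points $(p,\xi(p))$ lie within $\varepsilon_{-1}$ of $Z$.

Subdivide $P$ so that the graph of $\xi$ over each simplex has diameter at most $\varepsilon_{-1}$. The simplices on which $\xi$ is negative form a subcomplex, and there we set $\xi'=\xi$. Over any other simplex $\Delta$, the graph of $\xi$ lies within $2\varepsilon_{-1}$ of some $(p_\Delta,x_\Delta)\in Z$.

We define $\xi'$ on these remaining simplices in order of dimension, keeping it negative and within $\varepsilon_i$ of $\xi$ on the $i$-skeleton. If $\dim\Delta=i$, then $\xi'(\partial\Delta)\subset\mathcal B(x_\Delta,3\varepsilon_{i-1})$. Step 2 gives a negative extension with values in $\mathcal B(x_\Delta,\varepsilon_i/2)$. Its distance from $\xi$ is at most $\varepsilon_i/2+2\varepsilon_{-1}\le\varepsilon_i$, as required.

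The resulting map $\xi'$ is negative on $P$, and $\|\xi'-\gamma\|<h$ by the choice of $\varepsilon_q$. Thus $t\in\mathcal T$. □

The next two lemmas turn Proposition 1 into a retraction.

**Lemma 2** *Let $f$ be continuous on an open set $\Omega\subset\mathbb R^n$, and let $a\in\mathbb R$ and $\lambda,\sigma>0$. Assume that $f$ is differentiable with $\|\nabla f\|\ge\sigma$ on $U=\{a<f<a+5\lambda\}$. Let $Q\subset\{f\le a+4\lambda\}$ be a compact set whose closed $(2\lambda/\sigma)$-neighborhood $Q'$ lies in $\Omega$. Then there is a continuous map $S:Q\to\Omega$ with*

$$\|S(x)-x\|\le2\lambda/\sigma,\qquad f(S(x))\le a+3\lambda,$$

*and $S(x)=x$ whenever $f(x)\le a+\lambda$.*

*Proof* Choose a finite simplicial complex $P\subset U$ containing the compact set $Q'\cap\{a+\lambda\le f\le a+4\lambda\}$. For a large integer $N$, apply Proposition 1 to the inclusion of $P$, with $\alpha=\sigma/2$ and $h=2\lambda/(\sigma N)$. The resulting map $\xi$ decreases $f$ by at least $\lambda/N$.

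Let $\theta:\mathbb R\to[0,1]$ be continuous, equal to $0$ up to $a+\lambda$ and equal to $1$ from $a+2\lambda$ on. On $Q'\cap\{f\le a+4\lambda\}$ put

$$T(y)=y+\theta(f(y))\,(\xi(y)-y),$$

read as $T(y)=y$ where $f(y)\le a+\lambda$. This map is continuous and moves points by at most $h$. If $N$ is large, uniform continuity of $f$ on $Q'$ gives

$$f(T(y))\le\max\{f(y)-\lambda/N,\ a+3\lambda\}$$

whenever $T(y)\in Q'$. The first $N$ iterates of a point of $Q$ therefore stay in the domain of $T$, and $S=T^N$ has the required properties. □

**Lemma 3** *Let $f\ge0$ be continuous on an open set $\Omega\subset\mathbb R^n$, and differentiable with $\|\nabla f\|\ge\sigma>0$ wherever $f>0$. Then each zero $x^*$ of $f$ has an open neighborhood $V$ with a continuous map $R:V\to V\cap f^{-1}(0)$ such that*

$$\|R(x)-x\|\le\frac8\sigma f(x)\qquad(x\in V).$$

*Proof* Choose $\lambda_0,\rho>0$ such that $f\le4\lambda_0$ on $Q_0=\mathcal B(x^*,\rho)$ and $\mathcal B(x^*,\rho+8\lambda_0/\sigma)\subset\Omega$. Put $\lambda_i=(3/4)^i\lambda_0$. Lemma 2, with $a=0$ and $\lambda=\lambda_i$, successively gives maps $S_i$ on $Q_i$ such that $f\le4\lambda_{i+1}$ on $Q_{i+1}:=S_i(Q_i)$.

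Since $\sum_{l\ge i}2\lambda_l/\sigma=8\lambda_i/\sigma$, the construction stays in $\Omega$, and $S_i\circ\dots\circ S_0$ converges uniformly to a map $R:Q_0\to f^{-1}(0)$. A point $x$ does not move before the first index $i$ with $\lambda_i<f(x)$, which gives the estimate. Finally, take $V=\operatorname{int}Q_0\cap R^{-1}(\operatorname{int}Q_0)$. □

We now determine the structure of a zero set that admits such a retraction. Differentiability away from the zero set plays no further role. Baire's theorem is used much as in [23]. The disjoint disks property has been used to pass from tangent cones to manifolds in other settings; see [18].

**Proposition 2** *Let $V\subset\mathbb R^n$ be open, $f:V\to[0,\infty)$ and $X=f^{-1}(0)$. Assume that a continuous map $R:V\to X$ satisfies $\|R(y)-y\|\le cf(y)$ for some constant $c$. Assume also that for every $x\in X$ there is a matrix $A_x$ with*

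$$f(y)=\|A_x(y-x)\|+o(\|y-x\|)\qquad(y\to x). \tag{5}$$

*Then $k(x):=\dim\ker A_x$ is locally constant on $X$, and each set $\{x\in X:k(x)=k\}$ has property $(\mathrm M_k)$.*

*Proof* The set $X$ is a retract of $V$, so it is closed in $V$ and locally connected. Fix $\varepsilon=1/50$.

*Step 1: a countable closed cover.* For a subspace $K$, let $\pi$ and $\pi^\perp$ be the orthogonal projections onto $K$ and $K^\perp$. For positive integers $C$ and $j$, let $E(K,C,j)$ consist of those $s\in X$ such that every $y\in V$ with $\|y-s\|<1/j$ satisfies

$$\|R(y)-y\|\le C\|\pi^\perp(y-s)\|+\varepsilon\|y-s\|, \tag{6}$$

$$C\|\pi^\perp(y-s)\|\le\varepsilon\|\pi(y-s)\|\quad\text{if }y\in X. \tag{7}$$

These sets are closed in $X$.

Given $s\in X$, take $K=\ker A_s$ and $C\ge c\|A_s\|$. By (5), $\pi^\perp(y-s)=o(\|y-s\|)$ for $y\in X$, and both inequalities hold with $\varepsilon/2$ in place of $\varepsilon$ when $j$ is large. They then hold with $\varepsilon$ for all subspaces close enough to $\ker A_s$. Hence the countably many sets $E(K,C,j)$ with $K$ spanned by rational vectors cover $X$.

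*Step 2: local homology.* We claim that

$$\mathcal H_*(X,X\setminus\{s\})\cong\mathcal H_*(K,K\setminus\{0\})\quad\text{for }s\in E(K,C,j). \tag{8}$$

Translate $s$ to the origin. Near the origin, the cone $\{C\|\pi^\perp y\|\le\varepsilon\|\pi y\|\}$ contains $K$, $X$ and the segments from $y\in X$ to $\pi y$. On this cone, (6) gives $\|R(y)-y\|\le3\varepsilon\|\pi y\|$. So, near the origin, the homotopies

$$(1-t)u+t\,\pi R(u)\quad(u\in K),\qquad R\big((1-t)y+t\,\pi y\big)\quad(y\in X)$$

fix the origin and send nonzero points to nonzero points. By excision, $\pi|_X$ and $R|_K$ induce mutually inverse isomorphisms, which proves (8).

Since (8) applies to $K=\ker A_s$, the local homology of $X$ at $s$ is that of $\mathbb R^{k(s)}$. Consequently $\dim K=k(s)$ whenever $s\in E(K,C,j)$.

*Step 3: if $k(x)\ge5$ for all $x\in X$, then $X$ is locally Euclidean.* Let $\Sigma$ be the set of points of $X$ having no Euclidean neighborhood in $X$, and suppose that $\Sigma\ne\emptyset$. This set is closed in $V$, hence locally compact. By Baire's theorem and a translation, we may assume that

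$$0\in\Sigma_0:=\Sigma\cap\mathcal B(0,\rho)\subset E(K,C,j),$$

where $\mathcal B(0,\rho)\subset V$ and $2\rho<1/j$. Put $k=\dim K\ge5$ and $d(u)=\operatorname{dist}[u,\pi\Sigma_0]$ for $u\in K$. Note that $d(u)\le\|u\|$.

By (7), $\Sigma_0$ is the graph of an $(\varepsilon/C)$-Lipschitz map from $\pi\Sigma_0$ to $K^\perp$. Kirszbraun's theorem extends it to $g:K\to K^\perp$ with the same constant. Let $\Gamma(u)=u+g(u)$. Comparing $y$ with a point $s\in\Sigma_0$ such that $\|\pi(y-s)\|=d(\pi y)$, we get from (7)

$$C\|y-\Gamma(\pi y)\|\le2\varepsilon\,d(\pi y)\qquad(y\in X\cap\mathcal B(0,\rho)). \tag{9}$$

Consider the set

$$N=\{y:\ \|\pi y\|\le\rho/2,\ \ C\|y-\Gamma(\pi y)\|\le4\varepsilon\,d(\pi y)\}\subset\mathcal B(0,3\rho/4).$$

For $y\in N$ and $s$ chosen as above, $C\|\pi^\perp(y-s)\|\le5\varepsilon\,d(\pi y)$ and $\|y-s\|\le2d(\pi y)$. So (6) yields

$$\|R(y)-y\|\le7\varepsilon\,d(\pi y)\le\tfrac14d(\pi y)\qquad(y\in N). \tag{10}$$

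In particular $R(N)\subset\mathcal B(0,\rho)$. If $y\in N$ and $R(y)\in\Sigma$, then $R(y)\in\Sigma_0$, and (10) gives $d(\pi y)\le\frac14d(\pi y)$. Therefore

$$y\in N,\ \ R(y)\in\Sigma\quad\Longrightarrow\quad d(\pi y)=0\ \text{ and }\ R(y)=y. \tag{11}$$

Let $X_0$ be the component of the origin in $\{y\in X:\|y\|<\rho/8\}$. It is open in $X$ and a retract of $R^{-1}(X_0)$. We check the hypotheses of Lemma 1(b) for $X_0$.

*(i) $X_0$ is a homology $k$-manifold.* By Step 2, we only need to show that $k(y)=k$ for $y\in X_0\setminus\Sigma$. Put $u=\pi y$. By (9), $d(u)>0$. Let $D\subset K$ be the open ball with center $u$ and radius $d(u)$, and let $D'$ be the closed concentric ball of half that radius. Put

$$Y=\{z\in X:\ \|z\|<\rho,\ \pi z\in D\},\qquad Q=\{z\in Y:\ \pi z\in D'\}.$$

The set $Y$ is open in $X$ and misses $\Sigma$, so it is a disjoint union of manifolds. The component of $y$ has dimension $k(y)$, by Step 2. Inequality (7) with $s=0$ gives $Y\subset\mathcal B(0,\rho/2)$, so $Q$ is compact. Consider the inclusion

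$$\iota:(Y,Y\setminus Q)\to(X,X\setminus\{y\}).$$

It is nonzero on $\mathcal H_{k(y)}(\,\cdot\,;\mathbb Z_2)$, because the component of $y$ has a fundamental class modulo 2 along its intersection with $Q$ ([15], Lemma 3.27).

For $z\in Y$, the segment from $z$ to $\Gamma(\pi z)$ lies in $N$. On $D$ we have $d<2d(u)$. Hence, by (10), $R$ sends no point of $N$ lying over $D\setminus D'$ to $y$. It follows that $R((1-t)z+t\,\Gamma(\pi z))$ is a homotopy of maps of pairs from $\iota$ to the composition

$$(Y,Y\setminus Q)\xrightarrow{\ \pi\ }(D,D\setminus D')\xrightarrow{\ R\circ\Gamma\ }(X,X\setminus\{y\}).$$

The middle pair has homology only in degree $k$. Thus $k(y)=k$.

*(ii) $X_0\setminus\Sigma$ is nonempty.* If $d$ vanished near the origin, then by (9) the set $X$ would coincide near the origin with the graph of $g$, contrary to $0\in\Sigma$. So there are arbitrarily small $u\in K$ with $d(u)>0$. For these, $R(\Gamma(u))\in X_0\setminus\Sigma$ by (11).

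*(iii) $X_0$ has the disjoint disks property.* Let $a_1,a_2:\mathbb D\to X_0$ be continuous, let $u_i=\pi a_i$, and let $\eta>0$ be small. Since $k\ge5$, there are continuous maps $u_i':\mathbb D\to K$ with disjoint images and $\|u_i'-u_i\|\le\eta$. Choose continuous functions $\theta_i:\mathbb D\to[0,1]$ that equal $0$ where $d(u_i)\le2\eta$ and $1$ where $d(u_i)\ge3\eta$. Put

$$a_i'=\Gamma(u_i')+\theta_i\,\big(a_i-\Gamma(u_i)\big),\qquad b_i=R\circ a_i'.$$

Then $\pi a_i'=u_i'$, and $d(u_i)\le2d(u_i')$ wherever $\theta_i>0$. By (9), $a_i'$ takes values in $N$ and $\|a_i'-a_i\|\le3\eta$. Hence $b_i\to a_i$ uniformly as $\eta\to0$, and $b_i$ maps into $X_0$ for small $\eta$. By (11), a point of $b_1(\mathbb D)\cap b_2(\mathbb D)\cap\Sigma$ would project to a common value of $u_1'$ and $u_2'$. So no such point exists.

The set $b_1(\mathbb D)\cap b_2(\mathbb D)$ is thus a compact subset of the $k$-manifold $X_0\setminus\Sigma$. Cover it by the interiors of finitely many compact coordinate balls. As $k\ge5$, general position in a chart removes all intersections in one such ball by an arbitrarily small change of $b_1$ and $b_2$. Having no intersection in a given closed set is an open condition. We can therefore treat the balls in turn, without creating intersections in the earlier balls or outside the cover. This proves (iii).

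By Lemma 1(b), $X_0$ is a manifold. This contradicts $0\in\Sigma$ and completes Step 3.

*Step 4: the general case.* The hypotheses also hold on $V\times\mathbb R^l$ for the function $(y,z)\mapsto f(y)$ and the retraction $(y,z)\mapsto(R(y),z)$, with $k(x)$ replaced by $k(x)+l$. By Step 3, $X\times\mathbb R^5$ is locally Euclidean. Its dimension at $(x,0)$ is $k(x)+5$ by Step 2, so $k(x)$ is locally constant.

After replacing $V$ by $R^{-1}(\{x\in X:k(x)=k\})$, we may assume that $k(x)=k$ everywhere. Step 2 shows that $X$ is a homology $k$-manifold. For $k\le2$, apply Lemma 1(a) to its components. For $k\ge5$, apply Step 3 to $X$. For $k\in\{3,4\}$, apply Step 3 to $X\times\mathbb R^{5-k}$. □

The main theorem follows by combining the two parts.

**Theorem 1** *Let $H$ be differentiable near $x^*\in X^*$, and assume that Problem (1) satisfies the slope condition at $x^*$. Put $r=\operatorname{rank}J_H(x^*)$. Then $x^*$ has an open neighborhood $W$ such that*

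*(a) $\operatorname{rank}J_H(x)=r$ for all $x\in X^*\cap W$;*

*(b) $X^*\cap W$ has property $(\mathrm M_{n-r})$. In particular, it is a topological manifold of dimension $n-r$ if $n-r\ne3,4$.*

*Proof* Let $f=\|H\|$. Where $f>0$, this function is differentiable with gradient $J_HH/\|H\|$, whose norm is at least $\sigma$ by (2). Lemma 3 provides the retraction. At a solution $x$, (5) holds with $A_x=J_H(x)^\top$. Now apply Proposition 2. □

We do not know whether $X^*\cap W$ itself must be a topological manifold when $n-r$ is 3 or 4. Lemma 1 does not cover these dimensions.

## 3 Related results and examples

We first test the hypotheses and the conclusion of Theorem 1. The first example, of the kind studied in [12], shows that the uniform constant in (2) is essential.

**Example 1** Define $H:\mathbb R^2\to\mathbb R$ by $H(0)=0$ and

$$H(x)=\frac{x_2(x_2^2-x_1^4)}{x_2^2+x_1^4}\qquad(x\ne0).$$

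Since $|H(x)-x_2|\le x_1^2$, this function is differentiable, with gradient $(0,1)$ on the line $x_1=0$. Off that line, write $t=x_2/x_1^2$ and $\varphi(t)=t(t^2-1)/(t^2+1)$. Then

$$H(x)=x_1^2\varphi(t),\qquad\nabla H(x)=\big(2x_1(\varphi(t)-t\varphi'(t)),\ \varphi'(t)\big).$$

The zeros of $\varphi$ are simple, so the gradient never vanishes. It is also locally bounded. Moreover, $|\varphi(t)|\ge\omega\operatorname{dist}[t,\{-1,0,1\}]$ for some $\omega>0$, which gives calmness.

Thus $H$ is locally Lipschitz, calm and of full rank everywhere, and $J_HH$ vanishes only at solutions. Yet $X^*$ is the union of the three curves $x_2=0$ and $x_2=\pm x_1^2$, which meet at the origin.

**Example 2** Differentiability is needed at all nearby solutions. The function $H(x)=\operatorname{sign}(x_2)\max\{|x_2|-x_1^2,0\}$ is differentiable at the origin and outside $X^*$. Outside $X^*$ it satisfies (2) with $\sigma=1$. Its solution set $\{|x_2|\le x_1^2\}$ is not a manifold near the origin.

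**Example 3** The manifold in Theorem 1 need not be a graph. Take a smooth diffeomorphism of the plane that is the identity outside the unit disk and the rotation by $180^\circ$ on the disk of radius $1/2$. Let $\Psi$ be a rescaled copy of it on each of the disjoint disks $\mathcal B((2^{-i},0),4^{-i})$, $i\ge2$, and the identity elsewhere.

Then $\Psi(x)-x=O(\|x\|^2)$, so $\Psi$ is a differentiable homeomorphism. Its derivative is bounded and has bounded inverse. Hence the second component $H$ of $\Psi$ satisfies (2).

Arbitrarily near the origin, the curve $X^*$ runs through horizontal segments in both directions. No linear functional is strictly monotone along it, so near the origin it is not a graph over any line. The gradient of $H$ takes both values $(0,\pm1)$ arbitrarily near the origin, so Clarke's generalized gradient at the origin contains zero.

Next we determine which sets can occur if only calmness is assumed. A closed set $X$ has the *tangent space* $K$ at $x\in X$ if $K$ is a linear subspace and

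$$\operatorname{dist}[x+u,X]=\operatorname{dist}[u,K]+o(\|u\|). \tag{12}$$

**Theorem 2** *A nonempty closed set $X\subset\mathbb R^n$ is the solution set of a differentiable system that is calm at every solution if and only if $X$ has a tangent space at each of its points. In that case $n+1$ equations suffice, and the error bound can be made global.*

*Proof* Suppose that $X$ is the solution set of such a system. Fix $x\in X$, and let $\pi$ be the orthogonal projection onto $K=\ker J_H(x)^\top$. Calmness gives $\operatorname{dist}[x+\pi u,X]=o(\|u\|)$, which proves the inequality $\le$ in (12). If $y\in X$ is nearest to $x+u$, then $\|y-x\|\le2\|u\|$ and $J_H(x)^\top(y-x)=o(\|u\|)$. Hence $\operatorname{dist}[y-x,K]=o(\|u\|)$, which proves the other inequality.

Conversely, assume that tangent spaces exist. For $y\notin X$, choose a nearest point $\bar y\in X$ and put $v(y)=y-\bar y$. Fix $x\in X$, and let $\pi$ and $\pi^\perp$ be the projections associated with its tangent space. Applying (12) to $\bar y-x$ and to $y-x$, we get

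$$\pi^\perp v(y)=\pi^\perp(y-x)+o(\|y-x\|),\qquad\|v(y)\|=\|\pi^\perp(y-x)\|+o(\|y-x\|).$$

By Pythagoras' theorem, $\pi v(y)=o(\|y-x\|)$. Thus

$$v(y)=\pi^\perp(y-x)+o(\|y-x\|). \tag{13}$$

Take a smooth, locally finite partition of unity $\{\chi_i\}$ on $\mathbb R^n\setminus X$ such that $\chi_i$ is supported in $\mathcal B(y^i,\min\{\|v^i\|/2,\|v^i\|^2\})$, where $y^i\notin X$ and $v^i=v(y^i)$. Define $H=0$ on $X$ and $H=(G,g)$ elsewhere, with

$$G=\sum_i\chi_iv^i,\qquad g=\Big(\sum_i\chi_i\big(\|v^i-G\|^2+\|v^i\|^4\big)\Big)^{1/2}.$$

Outside $X$ this map is smooth, and

$$\|H(y)\|^2\ge\sum_i\chi_i(y)\|v^i\|^2\ge\tfrac49\operatorname{dist}[y,X]^2.$$

If $\chi_i(y)\ne0$, then $\|v^i\|\le2\|y-x\|$, so $\|y^i-y\|\le4\|y-x\|^2$. By (13), $v^i=\pi^\perp(y-x)+o(\|y-x\|)$, uniformly over such $i$. Therefore

$$H(y)=\big(\pi^\perp(y-x),\,0\big)+o(\|y-x\|).$$

By (12), this expansion also holds for $y\in X$. So $H$ is differentiable at $x$. □

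For instance, the union of a sphere and a tangent plane, which is excluded in [2] for calm $C^1$ systems, is the solution set of a calm differentiable system. By Theorem 1, no such system satisfies the slope condition at the point of contact.

We turn to consequences of Section 2. The first is an implicit function theorem. Continuous right inverses are classically obtained under strict differentiability, as in the Bartle–Graves theorem (see [10]).

**Corollary 1** *Let $H$ be differentiable on an open set $\Omega$ containing $x^*\in X^*$. Assume that $\|J_H(x)w\|\ge\sigma\|w\|$ for some $\sigma>0$ and all $x\in\Omega$, $w\in\mathbb R^m$. Then every level set of $H$ in $\Omega$ has property $(\mathrm M_{n-m})$ near each of its points. Moreover, there is a continuous map $G$, defined near $(x^*,0)$, such that*

$$H(G(x,b))=b,\qquad\|G(x,b)-x\|\le\frac{16}{\sigma}\|H(x)-b\|.$$

*Proof* The first assertion is Theorem 1 applied to $H-b$. For the second, put $F(x,z)=H(x)-\sigma z/16$. This map satisfies (2), so Lemma 3 applied to $\|F\|$ gives a retraction $R=(R_1,R_2)$ near $(x^*,0)$. Let $T_b(x)=R_1(x,16b/\sigma)$. Since $H\circ R_1=\sigma R_2/16$, we have

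$$\|T_b(x)-x\|\le\frac8\sigma\|H(x)-b\|,\qquad\|H(T_b(x))-b\|\le\frac12\|H(x)-b\|.$$

For $(x,b)$ near $(x^*,0)$, the iterates $T_b^i(x)$ are therefore defined and converge uniformly. Their limit is $G(x,b)$. □

The next corollary gives a topological version of the Morse–Bott theorem in [22], without continuity of first or second derivatives.

**Corollary 2** *Let $\phi$ be differentiable near a local minimizer $x^*$. Assume that the Polyak–Łojasiewicz inequality $\|\nabla\phi\|^2\ge2\mu(\phi-\phi(x^*))$ holds there, with $\mu>0$. Assume also that at every nearby point $x$ of $X=\{\phi=\phi(x^*)\}$ there is a symmetric matrix $B_x$ with*

$$\phi(y)=\phi(x)+\tfrac12(y-x)^\top B_x(y-x)+o(\|y-x\|^2).$$

*Then, near $x^*$, the rank $r$ of $B_x$ is constant on $X$, and $X$ has property $(\mathrm M_{n-r})$.*

*Proof* The function $f=(\phi-\phi(x^*))^{1/2}$ satisfies $\|\nabla f\|\ge(\mu/2)^{1/2}$ where it is positive. Each $B_x$ is positive semidefinite, and (5) holds with $A_x=(B_x/2)^{1/2}$. Apply Lemma 3 and Proposition 2. □

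Proposition 1 also removes continuity of the gradient from the finite-dimensional mountain pass principle.

**Corollary 3** *Let $f:\mathbb R^n\to\mathbb R$ be differentiable. Let $\ell=\inf_\gamma\max f\circ\gamma$, where $\gamma$ ranges over the continuous paths from $x^0$ to $x^1$. If $\ell>\max\{f(x^0),f(x^1)\}$, then there is a sequence $\{y^i\}$ with $f(y^i)\to\ell$ and $\nabla f(y^i)\to0$.*

*Proof* Otherwise there are $\sigma,\lambda>0$ such that $\|\nabla f\|\ge\sigma$ where $|f-\ell|<4\lambda$, and $f(x^0),f(x^1)\le\ell-3\lambda$. Take a path on which $f\le\ell+\lambda/2$, and apply Lemma 2 to its image with $a=\ell-7\lambda/2$. This gives a path with the same endpoints on which $f\le\ell-\lambda/2$, a contradiction. □

## 4 The theorem and iterative methods for nonlinear equations

Local convergence proofs under an error bound commonly establish two estimates for the iteration map $T$ near $x^*$:

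$$\|T(x)-x\|\le c\|H(x)\|,\qquad\|H(T(x))\|\le\theta\|H(x)\|,\qquad\theta<1. \tag{14}$$

For example, they hold for the Levenberg–Marquardt method with parameter $\|H(x)\|^2$ if the problem is calm and the Jacobian is Lipschitz continuous [24]. One might hope that a different method, applied to less smooth equations, would achieve (14) at solution sets with branch points or changing dimension. For continuous iterations, differentiability at the solutions already rules this out.

**Corollary 4** *Let $H$ be continuous near $x^*\in X^*$ and differentiable at every solution near $x^*$. If a continuous map $T$ satisfies (14) near $x^*$, then conclusions (a) and (b) of Theorem 1 hold.*

*Proof* On a small open ball $V_0$ around $x^*$, the iterates $T^i$ are defined and converge uniformly to a continuous map $R:V_0\to X^*$ with

$$\|R(x)-x\|\le\frac{c}{1-\theta}\|H(x)\|.$$

Apply Proposition 2 to $f=\|H\|$ on $V=V_0\cap R^{-1}(V_0)$. □

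In Example 1, and in Izmailov's example in [2], every iteration satisfying (14) must therefore be discontinuous in each neighborhood of the origin, whatever information about $H$ it uses. Discontinuous iterations of this kind do exist, since under calmness any selection of nearest solutions satisfies (14).
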